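\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,float,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.}\ }{\hspace*{\fill}$\Box$\par\vskip 4mm}
\floatstyle{ruled}
\newfloat{algo}{htbp}{lop}
\floatname{algo}{Algorithm}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\kl}{\operatorname{kl}}

\title{The Cost of Duplicate Witnesses: Nearly Tight Bounds for Deterministic MIS of an Overlay on a Bipartite Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \textit{overlay} on a complete bipartite network of $n$ facilities and $n_c$ clients is a graph on the facilities whose edges are known only to clients. Each edge has one or more \textit{witnesses}, and no witness knows who the others are. Hegeman and Pemmaraju (DISC 2013) identified this duplication as a main obstacle in distributed facility location and overcame it with randomization. This paper asks what duplication costs a \textit{deterministic} algorithm. Assume that $n_c \le n^{O(1)}$, that local computation is free, and that links carry $B \ge \log n$ bits per round. For arbitrary overlays with maximum degree at most $\Delta$ and at most $\mu \le n_c$ witnesses per edge, we show that the deterministic round complexity of computing a maximal independent set (MIS) is, up to $\polylog n$ factors,
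\[
1+\min\bigl\{\mu,\ \sqrt{\Delta/B},\ (n/B)^{1/3}\bigr\}.
\]
In contrast, for any amount of duplication, a deterministic $2$-ruling set takes $\polylog n$ rounds and a randomized MIS takes $O(\log\log n)$ expected rounds. Two techniques give the matching bounds. (i) For the upper bound, we derandomize Luby's algorithm in two stages, so that duplication is paid for only once. (ii) For the lower bound, we design an adversary that keeps each client's input a random graph and controls only how the inputs overlap. The lower bound concerns general overlays and is not a lower bound for facility location.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns symmetry breaking in low-diameter, bandwidth-constrained networks when the graph of interest is not the communication network. Hegeman and Pemmaraju \cite{HP13} reduced metric facility location on a complete bipartite network to computing a ruling set of a graph $H$ on the facilities. (A \textit{$\beta$-ruling set} is an independent set that has every vertex within $\beta$ hops. An MIS is a $1$-ruling set.) The facilities do not know their neighbors in $H$. Clients know some of the edges, but a client cannot rule an edge out, and many clients may know the same edge. The algorithm of \cite{HP13} finds a $2$-ruling set of any such graph in an expected number of rounds polynomial in $\log\log n$. It uses random hashing to merge duplicates and a random walk to cope with not knowing the size of $H$.

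It is natural to ask whether duplication is a real obstacle and, if so, how the difficulty grows with the number of witnesses. We study the following problem.

\begin{quote}
\textbf{\textsc{OverlayMIS}.} The network is a complete bipartite graph on a set $\mathcal{F}$ of $n$ facilities and clients $y_1,\dots,y_{n_c}$. Client $y_j$ holds an arbitrary graph $H_j$ on $\mathcal{F}$ and is a \textit{witness} to its edges. The \textit{overlay} $H=\bigcup_j H_j$ has maximum degree at most $\Delta$, and each edge has at most $\mu$ witnesses. Compute an MIS of $H$, so that each facility knows whether it is a member.
\end{quote}

Throughout, the nodes on each side are numbered consecutively, the parameters are known, $1\le\Delta<n$, and $1\le\mu\le n_c\le n^{O(1)}$. In each synchronous round, each link carries a string of $B\ge\log_2 n$ bits in each direction. The $\mathcal{CONGEST}$ model is the case $B=\Theta(\log n)$. Local computation is unrestricted. We assume that $n$ is large, and $\widetilde O$ and $\widetilde\Theta$ hide $\polylog n$ factors.

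When every vertex knows its neighbors, randomness is worth at most a polylogarithmic factor. On a clique network, Luby's algorithm \cite{Luby} can be derandomized in $\polylog n$ rounds \cite{CPS}. For $2$-ruling sets there are constant-round algorithms in the related linear-memory MPC model, both randomized \cite{CKPU} and deterministic \cite{GP}. When edges are spread over many parties or arrive in a stream, a randomized MIS needs only $O(\log\log n)$ rounds or passes with near-linear communication or space \cite{ACGMW,GGKMR,KRZ}. Assadi et al.\ \cite{AKNS} proved the matching $\Omega(\log\log n)$ lower bound for streams through a multiparty game. We know of no larger published round lower bound for edge-distributed MIS with near-linear messages, even for deterministic protocols. Deterministic lower bounds are known for coloring \cite{ACK} and for large independent sets \cite{Ye} in a single streaming pass. Woodruff and Zhang \cite{WZ} studied the effect of edge duplication on the total communication of other graph problems.

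We show that the deterministic round complexity of \textsc{OverlayMIS} is
\[
\widetilde\Theta\Bigl(1+\min\bigl\{\mu,\ \sqrt{\Delta/B},\ (n/B)^{1/3}\bigr\}\Bigr).
\]
In the $\mathcal{CONGEST}$ model with no degree bound, this is $\widetilde\Theta(\min\{\mu,n^{1/3}\})$. The problem is thus polylogarithmic without duplicates, and its cost grows \textit{linearly} with the number of witnesses until it saturates at $n^{1/3}$. Wider links do not remove this cost: with no degree bound, the complexity stays $\widetilde\Theta(\mu)$ for all $B$ up to $n/\mu^3$. The polynomial cost disappears if we allow either randomness or a $2$-ruling set, which are the two freedoms used in \cite{HP13}.

Our algorithms apply in particular to the overlays that arise from metric facility location. Our lower bound uses general overlays, which are the input to the ruling-set procedure of \cite{HP13} but need not arise from a metric.

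\subsection{Overview of Technical Contributions}

\textbf{Why duplicates matter.} A deterministic algorithm can choose a sample in which each client sees its fair share of edges. It cannot easily tell whether the clients see the \textit{same} edges. If they hold different edges inside the sample, then the sample has no large independent set. If they hold the same edges leaving the sample, then a small independent set dominates very little. Both can happen at once.

\textbf{Obtaining the right exponents.} The following techniques measure this effect from above and from below.

\begin{itemize}
\item \textbf{Two-stage derandomization.} The usual estimator for Luby's algorithm involves pairs of neighbors of a vertex, and in an overlay no node need know both members of a pair. We first thin the neighborhoods until the relevant clients can report them to the facilities. The facilities discard duplicates and evaluate the estimator for a second sample. This loses a single factor of $\mu$ and gives $\widetilde O(\mu)$ rounds. Applying the case $\mu=1$ to subgraphs small enough to be cleared of duplicates gives the other two terms.

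\item \textbf{An adversary that only chooses couplings.} Each client's input is a random graph, revealed gradually. Whenever a pair of vertices is close to being certified as a non-edge, the adversary makes the clients disagree on that pair, so that one of them holds it. Elsewhere it makes the clients overlap heavily. We show that both can be arranged without changing the distribution of any single client (Lemma~\ref{lem:joint}). The adversary therefore pays no entropy for its own interventions, which is what makes the bound nearly tight.
\end{itemize}

The lower bound builds on several known ideas. Tracking the pairs that a message excludes comes from \cite{ACK}, and inserting edges to spoil independent sets among those pairs appears in \cite{Ye}. We use the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW} and the spread lemma \cite{ALWZ,FKNP}. Lovett et al.\ \cite{LMMPZ} used the latter in communication lower bounds.

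In summary, (i) we observe in Section~\ref{sec:diss} that duplication is harmless for dissemination and for randomized MIS; (ii) we give the deterministic algorithms in Section~\ref{sec:upper}; and (iii) we prove the matching lower bound in Section~\ref{sec:lower}.

\section{Dissemination and Randomized MIS}
\label{sec:diss}

This section supplies the baseline for comparison, using known tools. The \textit{message dissemination with duplicates} problem of \cite{HP13} asks for $n$ messages, each held by one or more clients, to be delivered to all clients. It is solved there in $O(\log\log\min\{n,n_c\})$ expected rounds, and a constant-round solution is left open. Sparse recovery from power sums, as used in set reconciliation and straggler identification \cite{MTZ,EG}, provides one.

\begin{lemma}
\label{lem:mdd}
Suppose that each client $y_j$ holds a set $A_j\subseteq\{1,\dots,n^2\}$, and that the union has an unknown size $m$. Then all clients can learn the union deterministically in $O(1+m/n)$ rounds.
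\end{lemma}
\begin{proof}
Work modulo the least prime exceeding $\max\{n^2,n_c\}$. Let $w_a$ be the number of clients holding $a$, so the support of $w$ is the union. Try $\kappa=n,2n,4n,\dots$ in turn. For $0\le i<2\kappa$, client $y_j$ sends $\sum_{a\in A_j}a^i$ to facility number $(i\bmod n)+1$, which adds these values and broadcasts $\sum_a w_aa^i$. This takes $O(\kappa/n)$ rounds.

By the Vandermonde determinant, at most one vector $z$ with at most $\kappa$ nonzero entries has these sums. Client $y_j$ accepts if $z$ exists and its support contains $A_j$. Unanimity is tested in $O(1)$ rounds. If all accept, then $w$ has at most $\kappa$ nonzero entries, so $w=z$. If $\kappa\ge m$, all accept.
\end{proof}

The next theorem is the random greedy algorithm of \cite{ACGMW,GGKMR}, run on top of Lemma~\ref{lem:mdd}.

\begin{theorem}
\label{thm:rand}
For all $\mu$ and $\Delta$, \textsc{OverlayMIS} has a randomized algorithm that is always correct and takes $O(\log\log n)$ rounds in expectation.
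\end{theorem}
\begin{proof}
A phase with rate $\rho$ samples each remaining vertex independently with probability $\rho$ and disseminates the induced subgraph. The clients compute its greedy MIS $J$ in order of identifiers, add $J$ to the output, and delete $J$ and its neighbors. Use rates $\rho_i=n^{-2^{-i}}$ for $i=1,2,\dots$ until $\rho_i\ge1/2$, and finish with rate $1$.

Toss each vertex's coin when the greedy scan reaches it, and fix a vertex $v$. A neighbor of $v$ that is undominated at its turn joins $J$ with probability $\rho$, in which case $v$ is deleted. Every surviving neighbor was undominated at its turn. So the remaining degree of $v$ (zero if $v$ is deleted) is at most the number of failures before a first success, and has expectation at most $1/\rho$. Thus at most $n/\rho_i$ edges remain after phase $i$ in expectation, and every sample spans at most $2n$ edges in expectation. By Lemma~\ref{lem:mdd}, each phase takes $O(1)$ expected rounds.
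\end{proof}

\section{Deterministic Algorithms}
\label{sec:upper}

Our algorithms maintain a set $X\subseteq\mathcal{F}$ of remaining vertices, known to all clients. For $u\in X$, let $N_j(u)$ be the set of neighbors of $u$ in $H_j[X]$. For $S\subseteq X$ put
\[
d_S(u)=\sum_j|N_j(u)\cap S|,\qquad d(u)=d_X(u).
\]
These degrees count duplicates. If the clients know $S$, then in $O(1)$ rounds each facility $u$ can compute $d_S(u)$ and broadcast it. To \textit{accept} an independent set $J\subseteq X$ is to add it to the output and delete $J$ and its neighbors from $X$. This also takes $O(1)$ rounds.

\subsection{Sampling and Removing Duplicates}

Let $\rho\ge n^{-O(1)}$ be a power of $1/2$, possibly $1$. A \textit{$\rho$-sample} $S$ contains each vertex with probability $\rho$, and the choices are $\tau$-wise independent for an even $\tau=\Theta(\log n)$. It is specified by a seed of $O(\log^2n)$ bits. Put $\Lambda=32\tau$, and call a set $A$ \textit{balanced} if
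\[
\bigl||A\cap S|-\rho|A|\bigr|\le\tfrac12\max\{\rho|A|,\Lambda\}.
\]
Call $S\subseteq X$ \textit{fair} if $X$ and all the sets $N_j(u)$ are balanced. Call a function of the seed \textit{additive} if it is a sum of one term per node, where each node knows its own term and the terms take integer values of magnitude $n^{O(1)}$. The following is the standard method of conditional expectations, as in \cite{CPS,MPU}.

\begin{lemma}
\label{lem:seed}
Let $\Psi$ be additive. In $\polylog n$ rounds the nodes can deterministically find either of the following:
\begin{itemize}
\item[(a)] a $\rho$-sample with $\Psi\ge\Ex(\Psi)$;
\item[(b)] a fair $\rho$-sample with $\Psi\le2\Psi_0$, provided that $\Psi\ge0$ and $\Ex(\Psi)\le\Psi_0$ for a known positive integer $\Psi_0\le n^{O(1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix the seed one bit at a time. For both values of the next bit, every node sums its term over all completions of the seed. These $O(\log^2n)$-bit integers are added along a spanning tree of depth two, and the better value is chosen. This proves (a).

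A sum of $\tau$-wise independent indicators with mean $M$ deviates from $M$ by $x$ or more with probability at most $8((\tau M+\tau^2)/x^2)^{\tau/2}$ \cite{BR}. Hence a set is unbalanced with probability at most $8\cdot2^{-\tau}$. Choose $\tau$ so that the number $\chi$ of unbalanced sets among $X$ and the $N_j(u)$ has $\Ex(\chi)\le1/4$. Applying (a) to $-(2\Psi_0\chi+\Psi)$ gives $2\Psi_0\chi+\Psi<2\Psi_0$, which proves (b).
\end{proof}

For $\delta\ge1$, let $\rho(\delta)=1$ if $\delta<\Lambda$. Otherwise let $\rho(\delta)$ be the smallest power of $1/2$ with $\rho(\delta)\delta\ge\Lambda$. Since $\rho(\delta)\delta<2\Lambda$, a fair sample at rate $\rho=\rho(\delta)$ satisfies
\begin{equation}
\label{eq:fair}
\begin{aligned}
|N_j(u)|<2\delta&\ \Longrightarrow\ |N_j(u)\cap S|\le6\Lambda,\\
|N_j(u)|\ge\delta&\ \Longrightarrow\ |N_j(u)\cap S|\ge\rho|N_j(u)|/2.
\end{aligned}
\end{equation}

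The next lemma applies even when the overlay is far too large to disseminate. It uses the majority idea of Upfal and Wigderson \cite{UW}.

\begin{lemma}
\label{lem:dedupe}
If each client holds at most $\kappa=O(nB)$ edges, where $\kappa$ is known, then in $O(\log^2n)$ rounds the clients can deterministically discard copies so that every edge keeps exactly one witness.
\end{lemma}
\begin{proof}
Let $\ell=\Theta(\log n)$ be a multiple of $4$ with $\ell\ge2\log_2n+2$. Divide $256\kappa\ell$ \textit{slots} evenly among the facilities, and let each pair of vertices choose $\ell$ slots independently at random. If $a\le\kappa$ given pairs choose fewer than $3\ell a/4$ distinct slots, then at least $\ell a/4$ choices are repeats. This has probability at most $2^{\ell a}256^{-\ell a/4}=2^{-\ell a}$. Since $\sum_{a\ge1}n^{2a}2^{-\ell a}<1$, there is an outcome in which it never happens. All nodes use the first such outcome.

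By Hall's theorem, each client can assign to each of its edges $3\ell/4$ of that edge's slots, using no slot twice. It sends each edge to the assigned slots. A facility owns $O(B\ell)$ slots, so this takes $O(\log^2n)$ rounds. Any two witnesses of an edge send it to a common slot. For each slot, its owner tells each sender whether a lower-numbered client sent the same edge there. If so, the sender discards the edge.
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg:step} removes a fraction of the vertices of large degree. Put $\lambda=\lfloor\log_2n\rfloor+1$.

\begin{algo}
\textbf{Input:} A power of two $\theta\ge\max_{u\in X}d(u)$ such that $U=\{u\in X:d(u)>\theta/2\}$ is nonempty.\\
\textbf{Output:} An independent set $J\subseteq X$.
{\small
\begin{enumerate}
\item Each $u\in U$ picks a power of two $\delta_u$ such that the clients with $\delta_u\le|N_j(u)|<2\delta_u$, its \textit{sponsors}, contribute at least $\theta/(2\lambda)$ to $d(u)$. Let $\delta$ be the most common choice, $U_1=\{u\in U:\delta_u=\delta\}$, and $\rho=\rho(\delta)$.
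\item Find a fair $\rho$-sample $S$ with $\sum_{v\in S}d_{U_1}(v)\,d_S(v)\le2\rho^2\theta^2|U_1|$.
\item Put $\theta'=32\lambda\rho\theta$ and $S'=\{v\in S:d_S(v)\le\theta'\}$. Each sponsor $y_j$ of each $u\in U_1$ reports $N_j(u)\cap S'$ to $u$.
\item Put $a=\lceil\rho\theta/(8\lambda\mu)\rceil$. Let $U_2$ consist of the $u\in U_1$ that received at least $a$ distinct vertices. Each $u\in U_2$ keeps a set $A_u$ of exactly $a$ of them. The clients learn $c(v)=|\{u\in U_2:v\in A_u\}|$ for all $v$.
\item Let $\sigma$ be the power of $1/2$ in $(\frac1{8\theta'},\frac1{4\theta'}]$. Find a $\sigma$-sample $Z$ of $S'$ with $\Gamma\ge\Ex(\Gamma)$, where
\[
\Gamma=\sum_{u\in U_2}\left(|A_u\cap Z|-\binom{|A_u\cap Z|}{2}\right)-\sum_{v\in Z}c(v)\,d_Z(v).
\]
\item Return $J=\{v\in Z:d_Z(v)=0\}$.
\end{enumerate}}
\caption{\textsc{TwoStageLuby}}
\label{alg:step}
\end{algo}

\subsection{Analysis}

\begin{lemma}
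\label{lem:step}
Algorithm~\ref{alg:step} takes $\polylog n$ rounds, and at least $|U|/(2^{13}\lambda^3\mu)$ vertices of $U$ have a neighbor in $J$.
\end{lemma}
\begin{proof}
There are at most $\lambda$ candidates for $\delta_u$, so Line 1 is possible and $|U_1|\ge|U|/\lambda$. Once the values $d_{U_1}(v)$ are broadcast, the sum in Line 2 is additive over the clients. Its expectation is
\[
\rho^2\sum_v d_{U_1}(v)\,d(v)\le\rho^2\theta\sum_{u\in U_1}d(u)\le\rho^2\theta^2|U_1|.
\]
Also, $\rho\theta\ge\rho\delta\ge1$ is an integer. So Lemma~\ref{lem:seed}(b) applies.

By (\ref{eq:fair}), Line 3 sends at most $6\Lambda$ identifiers over each link. In Line 4, for each $v\in A_u$, facility $u$ notifies one client that reported $v$. Each client sends its number of notifications about $v$ to facility $v$, which broadcasts the total $c(v)$. In Line 5, the facilities know the terms of the first sum and the second sum splits over the clients. So Lemma~\ref{lem:seed}(a) applies. This proves the time bound.

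Next we show that $U_2$ is large. By Lines 2 and 3,
\[
\sum_{u\in U_1}d_{S\setminus S'}(u)=\sum_{v\in S\setminus S'}d_{U_1}(v)\le\frac{2\rho^2\theta^2|U_1|}{\theta'}=\frac{\rho\theta|U_1|}{16\lambda}.
\]
Thus at least half of the $u\in U_1$ have $d_{S\setminus S'}(u)\le\rho\theta/(8\lambda)$. By (\ref{eq:fair}), the sponsors of $u$ contribute at least $\rho\theta/(4\lambda)$ to $d_S(u)$. Each such $u$ therefore receives at least $\rho\theta/(8\lambda)$ identifiers, none more than $\mu$ times. Hence $|U_2|\ge|U|/(2\lambda)$.

Finally, with $z_u=|A_u\cap Z|$, we have
\[
\Gamma=\sum_{u\in U_2}\Bigl(z_u-\binom{z_u}2-\sum_{v\in A_u\cap Z}d_Z(v)\Bigr).
\]
Each summand is at most $1$, and is at most $0$ if $A_u\cap J=\emptyset$. So at least $\Gamma$ vertices of $U$ have a neighbor in $J$. Since $a\le\theta'$ and $\sigma\theta'\le1/4$,
\[
\Ex(\Gamma)\ge|U_2|\bigl(a\sigma-a^2\sigma^2/2-a\sigma^2\theta'\bigr)\ge|U_2|\,a\sigma/2.
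\]
The lemma follows from $a\sigma\ge1/(2^{11}\lambda^2\mu)$.
\end{proof}

\begin{lemma}
\label{lem:mu}
An MIS of $H$ can be computed deterministically in $\widetilde O(\mu)$ rounds. If the clients know $S$ and each holds $O(nB)$ edges of $H[S]$, then an MIS of $H[S]$ can be computed deterministically in $\polylog n$ rounds, for any $\mu$.
\end{lemma}
\begin{proof}
Start with $\theta$ the least power of two that is at least $\mu n$. While $U$ is nonempty, run Algorithm~\ref{alg:step} and accept $J$. Degrees never increase, so $U$ is empty after $O(\mu\lambda^4)$ calls. Then halve $\theta$ and repeat. After the stage $\theta=1$ no edges remain, and we accept $X$. For the second claim, apply Lemma~\ref{lem:dedupe} to $H[S]$ and use the first claim with $\mu=1$.
\end{proof}

\begin{theorem}
\label{thm:upper}
\textsc{OverlayMIS} can be solved deterministically in $\widetilde O(1+\min\{\mu,\sqrt{\Delta/B},(n/B)^{1/3}\})$ rounds.
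\end{theorem}
\begin{proof}
Put $\delta=\min\{\Delta,n^{2/3}B^{1/3}\}$. In view of Lemma~\ref{lem:mu}, it suffices to achieve $\widetilde O(1+\sqrt{\delta/B})$ rounds.

First, while $|N_j(u)|>\delta$ for some $j$ and $u$, select one such $u$ and accept $\{u\}$. This never happens if $\delta=\Delta$. Otherwise it happens at most $n/\delta=\sqrt{\delta/B}$ times.

Next, let $\rho\le1$ be the largest power of $1/2$ that is at most $\sqrt{B/\delta}$. While $\rho|X|\ge\Lambda$, find a fair $\rho$-sample $S$. Then $\rho|X|/2\le|S|\le2\rho n$, and each client holds at most $2\rho n(2\rho\delta+\Lambda)=O(nB)$ edges of $H[S]$. Compute an MIS of $H[S]$ by Lemma~\ref{lem:mu} and accept it. This deletes all of $S$, so there are $O(\rho^{-1}\log n)$ iterations.

Fewer than $\Lambda/\rho$ vertices now remain, and we accept single vertices until $X$ is empty. The bound follows from $1/\rho\le1+2\sqrt{\delta/B}$.
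\end{proof}

One extra hop of domination removes the dependence on $\mu$. The proof applies the sparsification scheme of \cite{KP,MPU} to the degrees seen by individual clients.

\begin{theorem}
\label{thm:ruling}
For all $\mu$ and $\Delta$, a $2$-ruling set of an overlay can be computed deterministically in $\polylog n$ rounds.
\end{theorem}
\begin{proof}
For $\delta=2^{\lambda-1},\dots,2,1$ we maintain that all $|N_j(u)|<2\delta$. Find a fair $\rho(\delta)$-sample $S$. By (\ref{eq:fair}), each client holds $O(n\log n)$ edges of $H[S]$, so Lemma~\ref{lem:mu} gives an MIS $J$ of $H[S]$. Add $J$ to the output, and delete $S$ and all its neighbors. The deleted vertices include the neighbors of $J$, and all lie within two hops of $J$. By (\ref{eq:fair}), they include every $u$ with some $|N_j(u)|\ge\delta$. After the stage $\delta=1$ no edges remain, and we accept $X$.
\end{proof}

\section{A Matching Lower Bound}
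\label{sec:lower}

A \textit{$q$-random} subset of a set contains each element independently with probability $q$. A distribution $\nu$ on subsets $G$ is \textit{$r$-spread} if $\nu(A\subseteq G)\le r^{|A|}$ for every set $A$. We write $\nu(e)$ for the probability that $e\in G$. We use the following form of the spread lemma.

\begin{quote}
\textbf{Spread lemma} (Frankston, Kahn, Narayanan and Park \cite[Theorem 1.1]{FKNP}). There is an absolute constant $C_0$ with the following property. Let $\nu$ be $r$-spread on a ground set of size at most $N$, where $N\ge2$, and let $C_0r\ln N\le q\le1$. Then a $q$-random subset contains a member of the support of $\nu$ with probability at least $1/2$.
\end{quote}

(The cited theorem is stated for fractional expectation thresholds. An increasing family that supports an $r$-spread distribution has fractional expectation threshold at most $r$.)

\subsection{Coupling the Clients}

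We first turn the spread lemma into a coupling. Other couplings of spread measures obtained by duality appear in \cite{Li}.

\begin{lemma}
\label{lem:couple}
There is an absolute constant $C_1\ge1$ with the following property. Let $0<q\le1$, and let $\nu$ be $q/(C_1\ln^2n)$-spread on a ground set of size at most $n^2$. Then $G\sim\nu$ can be coupled with a $q$-random subset $W$ so that $\Pb(G\not\subseteq W)\le\varepsilon:=n^{-10}$.
\end{lemma}
\begin{proof}
By max-flow min-cut (the finite case of Strassen's theorem), it suffices to prove $\nu(\mathcal A)\le\Pb(W\in\mathcal A)+\varepsilon$ for every increasing family $\mathcal A$. Let $a=\nu(\mathcal A)$, and assume $a>\varepsilon$.

Take $\kappa=\lceil1/a\rceil\le2/a$ disjoint copies of the ground set, with at most $n^{12}$ elements in total. Choose a copy uniformly, and sample in it from $\nu$ conditioned on $\mathcal A$. A nonempty set $A$ inside one copy is contained in the sample with probability at most $\nu(A\subseteq G)/(\kappa a)$. A set meeting two copies is never contained in it. So the new distribution is also $q/(C_1\ln^2n)$-spread.

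Let $\ell=\lceil20\log_2n\rceil$, and let $w$ be the probability that a $(q/\ell)$-random subset of one copy lies in $\mathcal A$. If $C_1$ is large enough, the spread lemma gives $(1-w)^\kappa\le1/2$. The set $W$ stochastically dominates a union of $\ell$ independent $(q/\ell)$-random subsets. Therefore
\[
\Pb(W\notin\mathcal A)\le(1-w)^\ell\le2^{-\ell a/2}\le1-a+a2^{-\ell/2}\le1-a+\varepsilon,
\]
where the third inequality is convexity in $a$.
\end{proof}

Fix a deterministic algorithm that runs for $R\ge1$ rounds, and set
\[
T=2R,\qquad g=\lceil240C_1\ln^3n\rceil,\qquad b=50gT,\qquad h=gb,
\]
\[
D=40000\,g^2T^2B,\qquad m=50TD,\qquad r=\frac1{2C_1b\ln^2n},\qquad p=\frac r3.
\]
We will show that the algorithm errs if
\begin{equation}
\label{eq:cond}
2h\le\mu,\qquad 21D\le\Delta,\qquad m\le n.
\end{equation}
Assume (\ref{eq:cond}). Note that $hp\ge40\ln n$, $gm/b=D$, $Tg\le D$, and $T\le h\le n$.

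Form $\lfloor n/m\rfloor\ge n/(2m)$ disjoint \textit{blocks} of $m$ facilities. Let $\mathcal E$ be the set of vertex pairs that lie within a block. From now on, ``pair'' means a member of $\mathcal E$, and all graphs are subsets of $\mathcal E$. Only $2h$ clients hold edges, so the bound $\mu$ is respected. They form two \textit{teams} of $h$ clients each.

The next lemma lets a team cover a prescribed set of pairs completely, while its union stays sparse everywhere else.

\begin{lemma}
\label{lem:joint}
Let $\nu_1,\dots,\nu_h$ be $2r$-spread distributions on subsets of $\mathcal E$. Let $P,Z\subseteq\mathcal E$, and suppose that $\sum_j\nu_j(e)\ge hp/2$ for every $e\in P$. Then there is a joint distribution of $(G_1,\dots,G_h)$ with marginals $\nu_1,\dots,\nu_h$ under which, with probability at least $1-n^{-2}$,
\begin{itemize}
\item[(i)] $P\subseteq\bigcup_jG_j$;
\item[(ii)] the graph $G^*=(\bigcup_jG_j)\setminus P$ has maximum degree at most $3D$;
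\item[(iii)] $\deg_{G^*\cap Z}(v)\le2(g/b)\deg_Z(v)+g$ for every vertex $v$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $q=1/b$, and divide the indices into $g$ \textit{squads} of size $b$. Independently, draw a $q$-random set $W_i\subseteq\mathcal E\setminus P$ for each squad $i$, and a $q$-random set $W'_j\subseteq P$ for each index $j$. For $j$ in squad $i$, the set $W_i\cup W'_j$ is a $q$-random subset of $\mathcal E$. Using fresh randomness, draw $G_j$ from its conditional law given this set in the coupling of Lemma~\ref{lem:couple}. Then $G_j\sim\nu_j$. Except with probability $h\varepsilon$, every $G_j$ lies in its set $W_i\cup W'_j$, and so $G^*\subseteq\bigcup_iW_i$.

Pairs belong to $\bigcup_iW_i$ independently, each with probability at most $g/b$. A sum $\xi$ of independent indicators with mean at most $M$ has $\Ex(2^\xi)\le\exp(M)$, and so $\Pb(\xi\ge2M+g)\le2^{-g}$. Since $2gm/b+g\le3D$, this gives (ii) and (iii) except with further probability $2n2^{-g}$.

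For (i), fix $e\in P$, and let $\xi_j$ indicate that $e\in G_j\cap W'_j$. Then $\Ex(\xi_j)\ge\nu_j(e)-\varepsilon$. Given $W_i$, the variables $\xi_j$ of squad $i$ are independent, and
\[
\Ex(\xi_j\mid W_i)\le\Pb(e\in W'_j)=q.
\]
Hence $\Ex(\xi_j\xi_{j'})\le q\,\Ex(\xi_j)$ for distinct $j,j'$ in a squad. By the Bonferroni inequality, the squad covers $e$ with probability at least
\[
\Bigl(1-\frac{(b-1)q}2\Bigr)\sum_j\Ex(\xi_j)\ge\frac12\sum_j\Ex(\xi_j),
\]
where the sums range over the squad. The squads are independent, so $e$ is uncovered with probability at most $\exp(-hp/4+h\varepsilon/2)\le n^{-8}$. The total failure probability is at most $n^{-9}+2n2^{-g}+n^{-6}\le n^{-2}$.
\end{proof}

\subsection{The Adversary}

The \textit{state} of a client consists of a set $Y\subseteq\mathcal E$ of \textit{hidden} pairs and a nonempty family $\mathcal G$ of possible inputs that agree outside $Y$. We identify a member of $\mathcal G$ with its restriction to $Y$. Let $\pi_Y$ be the law of a $p$-random subset of $Y$. The \textit{law} $\nu$ of the state is $\pi_Y$ conditioned on $\mathcal G$, and its \textit{deficiency} is $\ln(1/\pi_Y(\mathcal G))\ge0$. Initially $Y=\mathcal E$ and $\mathcal G$ contains all graphs, so the deficiency is $0$ and the law is $r$-spread.

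A state is refined by partitioning $\mathcal G$ and keeping the part that contains a sample $G\sim\nu$. Given the part, the hidden portion of $G$ has the law of the new state. One sample can therefore drive several refinements in a row. We use three kinds.

\begin{itemize}
\item \textbf{Expose} a set $Z\subseteq Y$. Partition by the value of $G\cap Z$, and remove $Z$ from $Y$.
\item \textbf{Speak.} Partition by the $nB$ bits that the client sends in a given round, with all messages of earlier rounds fixed. (If the algorithm is undefined on some input, the client sends zeros.)
\item \textbf{Restore} \cite{GPW}. Put $\mathcal G_1=\mathcal G$. While $\mathcal G_i\ne\emptyset$, choose an inclusion-maximal $A_i\subseteq Y$ with $\nu(A_i\subseteq G\mid\mathcal G_i)\ge r^{|A_i|}$; the empty set satisfies this inequality. Part $i$ consists of the members of $\mathcal G_i$ that contain $A_i$, and $\mathcal G_{i+1}$ is the rest of $\mathcal G_i$. If part $i$ is kept, remove $A_i$ from $Y$ and call its pairs \textit{forced}.
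\end{itemize}

Let $\kl(x\|p)$ be the relative entropy between Bernoulli distributions with means $x$ and $p$.

\begin{lemma}
\label{lem:def}
Exposing $Z$ lowers the expected deficiency by at least $\sum_{e\in Z}\kl(\nu(e)\|p)$. Speaking raises it by at most $nB$. Restoring raises it by at most $1$ minus the expected number of forced pairs, and leaves an $r$-spread law.
\end{lemma}
\begin{proof}
Let $\nu_Z$ be the law of $G\cap Z$. The outcome $z$ of an exposure lowers the deficiency by $\ln(\nu_Z(z)/\pi_Z(z))$. The mean of this quantity is the relative entropy of $\nu_Z$ with respect to the product measure $\pi_Z$. That is at least the sum of the relative entropies of the coordinates.

Keeping a part of probability $w$ without changing $Y$ raises the deficiency by $\ln(1/w)$. For speaking, the mean increase is the entropy of the message, which is at most $nB$.

For restoring, let $w_i$ be the probability of part $i$, so $w_i\ge r^{|A_i|}\nu(\mathcal G_i)$. Keeping this part raises the deficiency by
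\[
\ln\frac{p^{|A_i|}}{w_i}\le\ln\frac1{\nu(\mathcal G_i)}-|A_i|\ln3.
\]
Since $w_i=\nu(\mathcal G_i)-\nu(\mathcal G_{i+1})$, we have $\sum_iw_i\ln(1/\nu(\mathcal G_i))\le\int_0^1\ln(1/x)\,dx=1$. Finally, for nonempty $A\subseteq Y\setminus A_i$, maximality gives $\nu(A\cup A_i\subseteq G\mid\mathcal G_i)<r^{|A|+|A_i|}$. Dividing by $\nu(A_i\subseteq G\mid\mathcal G_i)$ shows that the new law is $r$-spread.
\end{proof}

Let $K$ be the graph of \textit{committed} edges: a pair is in $K$ if, for some client, it is not hidden and belongs to that client's possible inputs. The \textit{weight} of a pair $e$ in a team is $\sum_j\nu_j(e)$, summed over the laws of its clients. Initially every weight is $hp$, every vertex is \textit{live}, and no pair is \textit{marked}.

The adversary is Algorithm~\ref{alg:adv}. The first team is \textit{active} in odd steps and the second in even steps, while the other team \textit{rests}. If one team has come close to excluding a pair, the other team supplies it as an edge. A vertex that attracts too much attention is retired into a clique.

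\begin{algo}
{\small
Put $Q_0=S_0=\emptyset$. For $t=1,\dots,T$, perform the following step.
\begin{enumerate}
\item Let $Q_t$ be the set of pairs outside $K$ that have two live endpoints and weight less than $hp/2$ in the resting team. Mark these pairs.
\item Let $S_t$ be the set of live vertices incident to more than $D$ marked pairs. \textit{Retire} these vertices. Within each block, split $S_t$ into as few \textit{groups} of size at most $D$ as possible.
\item Let $P_t$ consist of the pairs of $Q_t$ whose endpoints are both still live, and the pairs outside $K$ that lie within a new group. Let $Z_t$ consist of all pairs with an endpoint in $S_{t-1}\cup S_t$. Draw samples $G_j$ for the active team by Lemma~\ref{lem:joint}, with $P=P_t$ and $Z=Z_t$.
\item Refine each active client's state according to its sample. First expose its hidden pairs in $P_t\cup Z_t\cup Q_{t-1}$. Then let it speak for round $\lceil t/2\rceil$. Then restore, and mark the forced pairs.
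\item If one of (i)--(iii) in Lemma~\ref{lem:joint} did not hold, \textit{fail} and stop. Otherwise discard the samples.
\end{enumerate}}
\caption{\textsc{CouplingAdversary}}
\label{alg:adv}
\end{algo}

Line 4 is well defined because the facilities and the other clients have no varying input. Their messages are determined by the earlier messages of the two teams. The laws are always those defined by the states, and they are $r$-spread between steps.

\subsection{Analysis}

\begin{lemma}
\label{lem:inv}
Suppose that steps $1,\dots,t$ do not fail. Then every group is a clique in $K$. Every pair outside $K$ with two live endpoints is hidden for all $2h$ clients, and has weight at least $hp/2$ in the team that rested in step $t$. In particular, Lemma~\ref{lem:joint} is applicable whenever Line 3 is reached.
\end{lemma}
\begin{proof}
We use induction on $t$. Before step $t$, each pair of $P_t$ was outside $K$ and had two live endpoints. Its weight in the active team is therefore at least $hp/2$, by the inductive hypothesis or, for $t=1$, by the initial condition. So Lemma~\ref{lem:joint} applies. By (i) and the exposure in Line 4, $P_t\subseteq K$ after the step. Thus the new groups are cliques.

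Now let $e\notin K$ have two live endpoints after step $t$. For $t'\le t$, it is not in $Z_{t'}$ or $P_{t'}$. It is not in $Q_{t'}$, because it would then be in $P_{t'}$. It was never forced, because forced pairs are committed. So $e$ is hidden for all clients, and $e\notin Q_t$ gives the weight bound.
\end{proof}

\begin{lemma}
\label{lem:deg}
If no step fails, then $K$ has maximum degree at most $14D$.
\end{lemma}
\begin{proof}
We have $Q_{t-1}\subseteq P_{t-1}\cup Z_t$, and $P_{t-1}$ is committed before step $t$. So a pair that enters $K$ in step $t$ lies in $P_t$, or lies in $Z_t\setminus P_t$, or is forced. Fix a vertex $v$.

At most $D$ pairs at $v$ lie within its group. Each pair belongs to at most four of the sets $Z_t$. By (iii), the sets $Z_t\setminus P_t$ therefore contribute at most
\[
\sum_t\bigl(2(g/b)\deg_{Z_t}(v)+g\bigr)\le8gm/b+Tg\le9D
\]
edges at $v$.

Every other edge enters $K$ in some step $t$ as a member of $P_t\cap Q_t$ with live endpoints, or as a forced pair. Such an edge is marked. A forced pair also has live endpoints in that step, because the active client has already exposed $Z_t,Z_{t-2},\dots$, which cover all pairs with a retired endpoint. Consider the last step in which $v$ is live at Line 3. At that point at most $D$ pairs at $v$ are marked. The pairs forced in that step lie in $G^*$, so by (ii) at most $3D$ of them meet $v$. The total is at most $D+9D+D+3D$.
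\end{proof}

\begin{lemma}
\label{lem:block}
With positive probability, no step fails and some block contains at most $2T$ groups.
\end{lemma}
\begin{proof}
Let $\Phi_t$ be the total deficiency after step $t$. Let $F_t$ be the number of pairs forced in step $t$, summed over the clients.

By Lemma~\ref{lem:inv}, a pair $e\in Q_t$ is hidden for every client that rests in step $t$. The average of $\nu_j(e)$ over that team is less than $p/2$. We use convexity and the inequality $\kl(x\|p)\ge(p-x)^2/(2p)$ for $x\le p$ to get
\[
\sum_j\kl(\nu_j(e)\|p)\ge hp/8\ge1.
\]
By Lemma~\ref{lem:def}, exposing a set that contains $Q_t$ lowers this team's expected deficiency by at least $|Q_t|$. Since deficiencies are nonnegative, $\Phi_t\ge|Q_t|$.

The team is unchanged in step $t$, and performs such an exposure in step $t+1$. Each sample has exactly its client's law, so Lemma~\ref{lem:def} applies to each client whatever the coupling. Conditioned on any history that reaches step $t$, we obtain
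\[
\Ex(\Phi_t+F_t)\le\Phi_{t-1}-|Q_{t-1}|+h(nB+1).
\]
Consider the quantity
\[
\Phi_t+\sum_{t'\le t}F_{t'}+\sum_{t'<t}|Q_{t'}|,
\]
held constant after the adversary stops. It starts at $0$ and grows by at most $2hnB$ per step in expectation. Since $\Phi_t\ge|Q_t|$, it bounds the number of marked pairs. By Markov's inequality, at most $4ThnB$ pairs are marked with probability at least $1/2$. The failure probability is at most $Tn^{-2}<1/2$. So with positive probability this bound holds and no step fails.

Each retired vertex meets more than $D$ marked pairs, so at most $8ThnB/D=n/100$ vertices retire. Some block then contains at most $(n/100)(2m/n)=TD$ retired vertices. They form at most $T+TD/D=2T$ groups.
\end{proof}

\begin{theorem}
\label{thm:lower}
Every deterministic algorithm for \textsc{OverlayMIS} takes
\[
\Omega\left(\min\left\{\frac{\mu}{\log^6n},\ \frac{\sqrt{\Delta/B}}{\log^3n},\ \frac{(n/B)^{1/3}}{\log^2n}\right\}\right)
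\]
rounds in the worst case.
\end{theorem}
\begin{proof}
At least one round is needed to tell the empty overlay from a single edge. If $R\ge1$ is at most a sufficiently small constant times the displayed minimum, then (\ref{eq:cond}) holds. Fix a run of the adversary as in Lemma~\ref{lem:block}, and let $V_0$ be a block with at most $2T$ groups.

By induction on the rounds, all choices of inputs from the final families produce the same messages. The facilities therefore output the same set $I$ on all of them. We construct one such input on which $I$ is wrong.

In each case below, we choose the hidden pairs by applying Lemma~\ref{lem:joint} once to each team and taking outcomes that satisfy (i) and (ii). We use $P=Z=\emptyset$ unless stated otherwise. By Lemma~\ref{lem:deg}, the resulting overlay has maximum degree at most $14D+6D+1\le\Delta$, so it is a legal input. It contains $K$.

\textit{Case 1: $I$ contains an edge of $K$.} Then $I$ is not independent.

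\textit{Case 2: $I$ contains two live vertices of $V_0$ that form a pair $e\notin K$.} By Lemma~\ref{lem:inv}, $e$ has weight at least $hp/2$ in one team. Use $P=\{e\}$ for that team. The overlay then contains $e$, so $I$ is not independent.

\textit{Case 3: neither of the above.} Then $I\cap V_0$ has at most one live vertex and at most one vertex from each group. So $|I\cap V_0|\le2T+1\le3T$. Since $3T(14D+1)<m$, some $u\in V_0\setminus I$ has no $K$-neighbor in $I$. Condition each client's law on containing no pair between $u$ and $I\cap V_0$. This event has probability at least $1-3Tr\ge1/2$, so the conditioned laws are $2r$-spread. Apply Lemma~\ref{lem:joint} to these laws. In the resulting overlay $u$ has no neighbor in $I$, so $I$ is not an MIS.
\end{proof}

\noindent\textbf{Note on the model.} The proof uses only the bound of $nB$ bits on what a client sends per round. It remains valid if every client sees all messages of earlier rounds, as on a shared blackboard.

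\medskip
Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the main result.

\begin{theorem}
Let $1\le\mu\le n_c\le n^{O(1)}$, $1\le\Delta<n$ and $B\ge\log_2n$. With unrestricted local computation, the deterministic round complexity of \textsc{OverlayMIS} is
\[
\widetilde\Theta\Bigl(1+\min\bigl\{\mu,\ \sqrt{\Delta/B},\ (n/B)^{1/3}\bigr\}\Bigr).
\]
\end{theorem}

\section{Concluding Remarks}

The overlays produced by the facility location reduction of \cite{HP13} have extra structure: each client's graph is determined by its $n$ connection costs and the facilities' radii. Our adversary needs clients that know much more than they can send, so it does not apply to these overlays. We do not know whether they admit a deterministic MIS algorithm with $\polylog n$ rounds when duplication is unbounded.

Our bounds also leave polylogarithmic gaps, which matter if the goal is a sub-logarithmic running time. In particular, it would be interesting to know whether Theorem~\ref{thm:ruling} can be improved to $\operatorname{poly}(\log\log n)$ rounds.

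\end{document}
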